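# Distributed Online Convex Optimization with Long-Term Constraints: The Minimax Regret under No Cumulative Constraint Violation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to absolute constants, the best dimension-free regret attainable by $N$ agents that must strictly satisfy a long-term constraint (LTC) and observe it only through its value and a subgradient at their own decisions. Zhang and Yang obtained $\mathcal O(T^{2/3})$ regret for this problem and left the lower bound open. We first give an algorithm with $\mathcal O(\sqrt T)$ regret in their setting, without doubly stochastic weights. We then show that its dependence on the network, the conditioning of the constraint and the feasibility margin $\gamma$ is optimal. For small margins the minimax regret contains a new term proportional to $T^{1/4}/\sqrt{N\gamma}$, which shows that the agents can pool their margins. Finally, we identify, up to a constant factor, the shortest horizon over which the LTC can be met at all.

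**Keywords:** distributed optimization; online optimization; long-term constraints; minimax regret

## 1. Introduction

In distributed online optimization (DOO), each of $N$ agents repeatedly chooses a decision $\mathbf x_i(t)$, receives feedback on a local convex loss $f_{i,t}$, and communicates with its neighbors. For a feasible set $\mathcal X=\{\mathbf x\in\mathbf R^d\mid g_s(\mathbf x)\le0,\ s=1,\dots,q\}$, the regret of agent $i$ is

$$\mathrm{Reg}(i,T)=\sum_{t=1}^T\sum_{j=1}^Nf_{j,t}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^Nf_{j,t}(\mathbf x).$$

Because projecting onto $\mathcal X$ can be expensive, Mahdavi et al. [1] proposed to enforce the constraints only in aggregate. With $g=\max_sg_s$, we say that the LTC is *strictly satisfied* if

$$\sum_{t=1}^T\sum_{i=1}^Ng(\mathbf x_i(t))\le0.\tag{1}$$

Then every $g_s$ has zero cumulative constraint violation (CCV).

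In the centralized case, zero CCV was obtained with regret $\mathcal O(T^{3/4})$ in [1] and $\mathcal O(T^{2/3})$ in [2]. Hutchinson and Alizadeh [3] noted that tightening the constraint in [4] gives $\mathcal O(\sqrt T)$, and they reached the same rate with per-round feasibility by using Polyak steps. A data-dependent refinement appears in [5]. Other methods use more information about the constraint: they solve a convex program in each round [6], or call a separation oracle at points that are not played [7].

In the distributed case, Ref. [8] achieves $\mathcal O(\sqrt T)$ regret with $\mathcal O(T^{3/4})$ violation. Ref. [9] obtains $\mathcal O(\sqrt T)$ for both quantities in a model with coupled constraints, and Ref. [10] obtains square-root regret with a separation oracle and a known interior ball. The closest work is that of Zhang and Yang [11], whose Theorem 2 gives zero CCV and $\mathcal O(T^{2/3})$ regret for all sufficiently large $T$. They identify the lower bound under a strictly satisfied LTC as an unsolved problem.

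We solve this problem for first-order feedback. Let $R$ bound the feasible set and $G$ the subgradients, and let $\sigma$ be a lower bound on the slope of $g$ on the level set $\{g=-\gamma\}$. Define

$$\kappa=\frac G\sigma,\qquad L=1+(N-1)B,\qquad \omega=\max\Big\{1,\frac{GR}{\gamma\sqrt T}\Big\},\qquad J=\Big\lceil\log_2\omega+\frac\omega N\Big\rceil,$$

where $B$ is the connectivity period of the network. The minimax regret turns out to be of order

$$\mathcal R=NGR\,\min\Big\{T,\ \sqrt{T(L+\kappa^2J)}\Big\}.\tag{2}$$

Below the trivial cap, this is of order

$$NGR\Big(\sqrt{LT}+\kappa\sqrt{T\log(2\omega)}+\kappa\,T^{1/4}\sqrt{\tfrac{GR}{N\gamma}}\Big).$$

The contributions are as follows.

(1) We give a deterministic algorithm with regret $\mathcal O(\mathcal R)$ that satisfies (1) whenever $T\ge\max\{6\kappa GR/\gamma,\,36\kappa^2\}$. It needs neither $\sigma$, nor a feasible point, nor weight matrices. In the setting of [11] its regret is $\mathcal O(\sqrt T)$, and every decision after a short start-up is feasible.

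(2) For $\kappa\ge16$ and $\gamma\le\sigma R$, we prove a matching lower bound $\Omega(\mathcal R)$ in high dimension. It holds for randomized algorithms with unlimited messages. The condition on $T$ is also optimal up to a constant factor.

(3) The results improve on the centralized literature as well. The best tuning of the general theorem in [3] that ensures feasibility gives regret of order $GR(\kappa^{3/2}\sqrt T+\kappa^2GR/\gamma)$. For $N=1$ we obtain $\kappa GR(\sqrt T+T^{1/4}\sqrt{GR/\gamma})$. For small margins, no always-feasible algorithm can attain this rate.

Section 2 states the model. Section 3 presents the algorithm and proves both bounds. Section 4 compares the rates, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\mathcal P_{\mathcal S}$ is the projection onto $\mathcal S$. The symbol $\nabla f$ denotes a subgradient. Unless parameters are declared fixed, $\mathcal O$ and $\Omega$ hide only absolute constants.

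## 2. Problem Formulation

### 2.1. Graph Theory

At the end of round $t$, each agent sends a message to its out-neighbors in a digraph $\mathcal G_t$ on $\{1,\dots,N\}$.

**Assumption 1.** *The union of any $B$ consecutive graphs is strongly connected.*

To *flood* an item means that every agent holding it forwards it in every round. In any $B$ rounds, some edge leaves the informed set unless that set contains everyone. Hence flooding finishes within $L$ rounds. This primitive is standard in dynamic networks [12].

### 2.2. DOO with LTC

**Assumption 2.** *$\mathcal X\subseteq\mathcal B:=\{\mathbf x\mid\|\mathbf x\|\le R\}$.*

**Assumption 3.** *The functions $f_{i,t}$ and $g$ are convex on $\mathbf R^d$, and their subgradients at points of $\mathcal B$ have norm at most $G$.*

**Assumption 4.** *There are $\gamma,\sigma>0$ such that $\{g=-\gamma\}$ is nonempty and every subgradient of $g$ on this set has norm at least $\sigma$.*

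Assumption 4 is the condition used in [1,2,11], in the subgradient form of [3].

In round $t$, agent $i$ plays $\mathbf x_i(t)\in\mathcal B$. It then observes $\nabla f_{i,t}$, $g$ and $\nabla g$ at that point only. This is the information used by the algorithms of [11]. The subgradient of $g$ is selected by a fixed rule common to all agents. Each agent knows its own index and $N,B,G,R,T,\gamma$.

Put

$$\bar\gamma=\min\Big\{\gamma,\frac{GR}{\sqrt T}\Big\}=\frac{GR}{\omega\sqrt T},\qquad h=\frac{[g+\bar\gamma]_+}{G},\qquad\mathcal C=\{h=0\}\subseteq\mathcal X.$$

We take $\nabla h=\nabla g/G$ where $h>0$, and $\nabla h=\mathbf 0$ elsewhere. Thus $\|\nabla h\|\le1$ on $\mathcal B$. The following error bound is known [3].

**Lemma 1.** *For every $\mathbf x$, $\mathrm{dist}(\mathbf x,\mathcal C)\le\kappa h(\mathbf x)$.*

**Proof.** Suppose $h(\mathbf x)>0$, and let $\mathbf u$ be the projection of $\mathbf x$ onto $\{g\le-\gamma\}$. Since $\mathbf 0\notin\partial g(\mathbf u)$, the normal vector $\mathbf x-\mathbf u$ is a positive multiple of a subgradient at $\mathbf u$. Hence $g(\mathbf x)+\gamma\ge\sigma\|\mathbf x-\mathbf u\|$. By convexity, moving the fraction $(g(\mathbf x)+\bar\gamma)/(g(\mathbf x)+\gamma)$ of the way from $\mathbf x$ to $\mathbf u$ reaches $\mathcal C$. This move has length at most $(g(\mathbf x)+\bar\gamma)/\sigma$. □

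## 3. Main Results

The agents maintain a common strictly feasible point, the *anchor*. One agent, the *scout*, searches for the next anchor. The others stay at the current anchor, and their slack offsets the scout's violations.

The search uses an integer $m\ge1$, which serves as a guess of $\kappa^2$, and the parameters

$$b=\frac{R}{8J\sqrt T},\qquad H=mJ,\qquad r=Jb\sqrt H=\frac R8\sqrt{\frac HT}.$$

Since $Gb=\omega\bar\gamma/(8J)$, $\omega/N\le J\le3\omega$ and $2^J\ge\omega$, we have

$$\frac{\bar\gamma}{24}\le Gb\le\frac{N\bar\gamma}8,\qquad 2^{-J}Gb\le\frac{\bar\gamma}8.\tag{3}$$

The first subroutine halves the value of $h$. It is the Polyak method [13] with iterate averaging, as studied in [14], with extra weight on the starting point. Each "play" takes one round.

**Algorithm 1** Halve$(\mathbf x_0,\beta)$

**Require:** $\mathbf x_0\in\mathcal B$ with $h(\mathbf x_0)\le\beta$.

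1. Set $\mathbf z_1=\mathbf x_0$.
2. For $k=1,\dots,6m$, play $\mathbf x_k=\mathbf x_{k-1}+(\mathbf z_k-\mathbf x_{k-1})/(m+k)$ and set
$$\lambda_k=\big[(m+k)h(\mathbf x_k)-(m+k-1)h(\mathbf x_{k-1})\big]_+,\qquad\mathbf z_{k+1}=\mathcal P_{\mathcal B}\big(\mathbf z_k-\lambda_k\nabla h(\mathbf x_k)\big).$$
3. Return $\mathbf x_{6m}$ if $h(\mathbf x_{6m})\le\beta/2$. Otherwise report failure.

The second subroutine replaces a projected gradient step. As in [7], it only has to control the distance to points of $\mathcal C$. Here every query is also a decision, so the violations incurred along the way must be small. The scout therefore takes short steps toward a target $\mathbf z$, and corrects the target whenever $h$ rises too steeply.

**Algorithm 2** Walk$(\mathbf a,\mathbf v)$

**Require:** $\mathbf a\in\mathcal B$ with $h(\mathbf a)\le b$, and $\|\mathbf v\|\le r$.

1. Set $\mathbf x=\mathbf a$ and $\mathbf z=\mathcal P_{\mathcal B}(\mathbf a+\mathbf v)$.
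2. Repeat $J$ times:
   - (a) Until $m$ further advances have been made, play $\mathbf p=\mathbf x+(\mathbf z-\mathbf x)/H$ and compute $\lambda=H(h(\mathbf p)-h(\mathbf x))$. If $\lambda\le Jb$, set $\mathbf x\leftarrow\mathbf p$ (an *advance*). Otherwise set $\mathbf z\leftarrow\mathcal P_{\mathcal B}(\mathbf z-\lambda\nabla h(\mathbf p))$ (a *cut*).
   - (b) Set $\mathbf x\leftarrow$ Halve$(\mathbf x,2b)$.
3. For $l=0,\dots,J-1$, set $\mathbf x\leftarrow$ Halve$(\mathbf x,2^{-l}b)$. Return $\mathbf a^+=\mathbf x$.

If a call of Halve fails, Walk stops and reports failure.

**Algorithm 3** LTC-DOO with a Scout

**Require:** a common initial point $\mathbf x(1)\in\mathcal B$, by default $\mathbf 0$.

*Start-up.* Every agent plays $\mathbf x(t)$ and sets $\mathbf x(t+1)=\mathcal P_{\mathcal B}\big(\mathbf x(t)-h(\mathbf x(t))\nabla h(\mathbf x(t))\big)$. This ends at the first round $t_0$ with $h(\mathbf x(t_0))\le\bar\gamma/(24G)$. Set $\mathbf a=\mathbf x(t_0)$ and $m=\lceil L/J\rceil$.

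*Blocks.* Until round $T$, repeat the following block of $90H$ rounds. All agents play $\mathbf a$, except the scout while it runs Walk.

1. ($40H$ rounds.) Each agent $j$ floods the average $\mathbf w_j$ of the loss subgradients it observed in the previous block. Set $\mathbf w=\frac1N\sum_j\mathbf w_j$. In the first block with the current $m$, use $\mathbf w=\mathbf 0$.
2. ($49H$ rounds.) The scout, say agent 1, runs Walk$(\mathbf a,-r\mathbf w/G)$.
3. ($H$ rounds.) The scout floods the outcome. At the end of the block, all agents set $\mathbf a\leftarrow\mathbf a^+$ after a success. After a failure they keep $\mathbf a$, set $m\leftarrow4m$, and update $H$ and $r$.

Both floods finish in time because $H\ge L$.

### 3.1. Optimal Regret with no Constraint Violation

Assumptions 1–4 are in force throughout this subsection. All updates are analyzed with one inequality.

**Lemma 2.** *Let $\mathbf x,\mathbf y,\mathbf z\in\mathcal B$, $\alpha\in(0,1]$ and $\lambda\ge0$. Put $\mathbf p=\mathbf x+\alpha(\mathbf z-\mathbf x)$ and $\mathbf z^+=\mathcal P_{\mathcal B}(\mathbf z-\lambda\nabla h(\mathbf p))$. Then*

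$$\|\mathbf z^+-\mathbf y\|^2\le\|\mathbf z-\mathbf y\|^2+\lambda^2-2\lambda\Big(\frac{h(\mathbf p)-h(\mathbf x)}\alpha+h(\mathbf x)-h(\mathbf y)\Big).$$

**Proof.** Since $\mathbf z-\mathbf y=(\mathbf p-\mathbf y)+\frac{1-\alpha}\alpha(\mathbf p-\mathbf x)$, convexity gives

$$\langle\nabla h(\mathbf p),\mathbf z-\mathbf y\rangle\ge h(\mathbf p)-h(\mathbf y)+\tfrac{1-\alpha}\alpha\big(h(\mathbf p)-h(\mathbf x)\big).$$

The right side equals the bracket in the statement. Now expand the square, using $\|\nabla h\|\le1$ and the nonexpansiveness of $\mathcal P_{\mathcal B}$. □

**Lemma 3.** *Every point played by Halve$(\mathbf x_0,\beta)$ satisfies*

$$h(\mathbf x_k)\le2\beta,\qquad\|\mathbf x_k-\mathbf x_0\|\le\tfrac52\beta\sqrt m,\qquad\|\mathbf x_k-\mathbf u\|\le\|\mathbf x_0-\mathbf u\|\quad\forall\mathbf u\in\mathcal C.$$

*If $m\ge\kappa^2$, the call succeeds.*

**Proof.** Lemma 2 with $\alpha=1/(m+k)$ gives, for $\mathbf y\in\mathcal B$,

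$$\|\mathbf z_{k+1}-\mathbf y\|^2\le\|\mathbf z_k-\mathbf y\|^2-\lambda_k^2+2\lambda_kh(\mathbf y).\tag{4}$$

For $\mathbf y\in\mathcal C$ the distance does not increase. For $\mathbf y=\mathbf x_0$ its square increases by at most $\beta^2$ per step. Since $\mathbf x_k$ is a convex combination of $\mathbf z_1,\dots,\mathbf z_k$, both distance bounds follow.

Let $S_k=\sum_{j\le k}\lambda_j$. Telescoping the definition of $\lambda_j$ gives

$$(m+k)h(\mathbf x_k)\le m\beta+S_k.$$

Summing (4) with $\mathbf y=\mathbf x_0$ gives $\sum_{j\le k}\lambda_j^2\le2\beta S_k$. By Cauchy–Schwarz, $S_k\le2\beta k$, so $h(\mathbf x_k)\le2\beta$.

If $m\ge\kappa^2$, sum (4) with $\mathbf y=\mathcal P_{\mathcal C}(\mathbf x_0)$. Lemma 1 yields $\sum_j\lambda_j^2\le m\beta^2$, so $S_{6m}\le\sqrt6\,m\beta$. Therefore $h(\mathbf x_{6m})\le(1+\sqrt6)\beta/7<\beta/2$. □

**Lemma 4.** *Walk$(\mathbf a,\mathbf v)$ has the following properties.*

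(1) *Whether or not it succeeds, it plays at most $49H$ points. They lie within distance $16r$ of $\mathbf a$, and their $h$-values sum to at most $160Hb$. If $J=1$, each $h$-value is at most $8b$.*

(2) *It succeeds if $m\ge\kappa^2$. After any success, $h(\mathbf a^+)\le2^{-J}b$ and*

$$\|\mathbf a^+-\mathbf u\|^2\le\|\mathbf a-\mathbf u\|^2+2\theta\langle\mathbf v,\mathbf a-\mathbf u\rangle+\theta r^2\qquad\forall\mathbf u\in\mathcal C,\tag{5}$$

*where $\theta=1-(1-1/H)^H\in[\frac12,1]$.*

**Proof.** An advance raises $h(\mathbf x)$ by at most $Jb/H=b/m$. Hence each pass of step 2(a) starts with $h(\mathbf x)\le b$ and keeps $h(\mathbf x)\le2b$. All calls of Halve therefore meet their requirement. The claims on success and on $h(\mathbf a^+)$ follow from Lemma 3.

At a cut, Lemma 2 with $\alpha=1/H$ gives

$$\|\mathbf z^+-\mathbf x\|^2\le\|\mathbf z-\mathbf x\|^2-\lambda^2,\qquad\|\mathbf z^+-\mathbf u\|\le\|\mathbf z-\mathbf u\|\quad\forall\mathbf u\in\mathcal C.\tag{6}$$

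Consider the quantity

$$E=\Big(\|\mathbf z-\mathbf x\|^2+\sum_{\text{cuts so far}}\lambda^2\Big)^{1/2}.$$

Initially $E\le r$, and neither cuts nor advances increase it. Each call in step 2(b) moves $\mathbf x$, and hence changes $E$, by at most $5b\sqrt m\le5r/J$. Thus $E\le6r$ throughout step 2.

Every cut has $\lambda>Jb$, and $r^2=H(Jb)^2$. So there are at most $36H$ cuts, and their values of $\lambda$ sum to at most $36HJb$. There are also at most $H$ advances and $12H$ rounds inside Halve, which gives at most $49H$ plays.

An advance has $h(\mathbf p)\le2b$, and a cut has $h(\mathbf p)\le2b+\lambda/H$. Step 2(a) therefore contributes at most $74Hb+36Jb\le110Hb$ to the sum of $h$-values. By Lemma 3, steps 2(b) and 3 contribute at most $24Hb$ each. If $J=1$, a cut has $\lambda/H\le6r/H\le6b$, while Halve plays values at most $4b$. This gives the bound $8b$.

Each trial step has length at most $6r/H$ and is preceded by fewer than $H$ advances. Steps 2(b) and 3 each add a total displacement of at most $5r$. This gives the radius $16r$.

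Finally, (6) shows that $\|\mathbf z-\mathbf u\|\le\|\mathbf a+\mathbf v-\mathbf u\|$ at all times. Let $e=\|\mathbf x-\mathbf u\|^2-\|\mathbf a+\mathbf v-\mathbf u\|^2$. By convexity, an advance replaces $e$ by at most $(1-1/H)e$. Halve does not increase $e$. After $H$ advances,

$$\|\mathbf a^+-\mathbf u\|^2\le(1-\theta)\|\mathbf a-\mathbf u\|^2+\theta\|\mathbf a+\mathbf v-\mathbf u\|^2,$$

which implies (5). □

**Lemma 5.** *Let $\rho_1=\mathrm{dist}(\mathbf x(1),\mathcal C)$. The start-up satisfies $\sum_{t\le t_0}h(\mathbf x(t))\le2\kappa\rho_1$ and*

$$t_0\le1+\min\Big\{4\kappa\sqrt T+24\kappa^2J,\ \ 4\kappa^2\big\lceil\log_2(48\omega\sqrt T)\big\rceil\Big\}.$$

**Proof.** Consider the start-up iteration continued indefinitely. Write $h_t=h(\mathbf x(t))$ and $\rho_t=\mathrm{dist}(\mathbf x(t),\mathcal C)$. Lemma 2 with $\mathbf x=\mathbf z$ gives $h_t^2\le\rho_t^2-\rho_{t+1}^2$. Combining this with Lemma 1,

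$$h_t\rho_t/\kappa\le h_t^2\le2\rho_t(\rho_t-\rho_{t+1}).$$

Thus $h_t\le2\kappa(\rho_t-\rho_{t+1})$, and the sum telescopes.

If $h_t\le\beta$, then $\sum_{\tau\ge t}h_\tau^2\le\kappa^2\beta^2$. So a value at most $\beta/2$ occurs within $4\kappa^2$ further rounds. The stopping level is $R/(24\omega\sqrt T)$ and $h_1\le2R$, which gives the second bound on $t_0$.

For the first bound, note that $\sum_th_t\le4\kappa R$, so at most $4\kappa\sqrt T$ rounds have $h_t>R/\sqrt T$. From that level, $\lceil\log_2(24\omega)\rceil\le6J$ halvings suffice. □

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $\{\mathbf x_i(t)\}$ be generated by Algorithm 3.*

(1) *For every agent $i$ and every $T\ge1$, $\mathrm{Reg}(i,T)=\mathcal O(\mathcal R)$.*

(2) *For every $t\le T$,*

$$\sum_{\tau=1}^t\sum_{i=1}^Ng(\mathbf x_i(\tau))\le N\Big(2\kappa G\rho_1-\frac38\bar\gamma t\Big).\tag{7}$$

*In particular, the LTC is strictly satisfied if $\mathbf x(1)=\mathbf 0$ and $T\ge\max\{6\kappa GR/\gamma,36\kappa^2\}$. It is strictly satisfied for every $T$ if $g(\mathbf x(1))\le-\gamma$.*

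(3) *If $T\ge(GR/\gamma)^2$, then $\mathrm{Reg}(i,T)=\mathcal O\big(NGR(\sqrt L+\kappa)\sqrt T\big)$, and every decision after round $t_0=\mathcal O(\kappa^2\log(2T))$ lies in $\mathcal X$.*

**Proof.** *Constraint.* By (3) and Lemma 4, every anchor has $h(\mathbf a)\le\min\{b,\bar\gamma/(8G)\}$. Thus Walk is always called legitimately, and $g(\mathbf a)\le-\frac78\bar\gamma$.

Consider the first $n$ rounds of a block. Since $g\le Gh-\bar\gamma$, they contribute at most $-\frac78N\bar\gamma n$, plus $G$ times the sum of the $h$-values played in Walk. The latter term is zero for $n\le40H$. For $n>40H$, Lemma 4 and (3) bound it by

$$160GHb\le20HN\bar\gamma\le\tfrac12N\bar\gamma n.$$

So these $n$ rounds contribute at most $-\frac38N\bar\gamma n$. By Lemma 5, the first $n$ start-up rounds contribute at most $N(2\kappa G\rho_1-\bar\gamma n)$. Adding the contributions proves (7). The two special cases follow from $\rho_1\le R$ and $\rho_1=0$, respectively.

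*Regret.* Let $\mathbf x^\star$ be the best fixed decision and $\mathbf u=\mathcal P_{\mathcal C}(\mathbf x^\star)$. Lemma 1 gives $\|\mathbf u-\mathbf x^\star\|\le\kappa R/\sqrt T$, so comparing with $\mathbf u$ costs at most $\kappa NGR\sqrt T$. The start-up costs at most $2NGR\min\{T,t_0\}$, which is $\mathcal O(NGR\sqrt{\kappa^2JT})$ by Lemma 5.

Call a maximal run of blocks with the same $m$ an *epoch*. Consider an epoch with blocks $1,\dots,n$ and anchors $\mathbf a_1,\dots,\mathbf a_n$. Its first $n-1$ blocks are complete and successful. Let $\mathbf w^k$ be the average of all loss subgradients observed in block $k$. For $k\le n-2$, applying (5) to block $k+1$ gives

$$\langle\mathbf w^k,\mathbf a_{k+1}-\mathbf u\rangle\le\frac G{2\theta r}\big(\|\mathbf a_{k+1}-\mathbf u\|^2-\|\mathbf a_{k+2}-\mathbf u\|^2\big)+\frac{Gr}2.\tag{8}$$

The point $\mathbf a_{k+1}$ and all decisions in block $k$ lie within $16r$ of $\mathbf a_k$. For $t$ in that block, Lipschitz continuity and convexity give

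$$f_{j,t}(\mathbf x_i(t))-f_{j,t}(\mathbf u)\le\langle\nabla f_{j,t}(\mathbf x_j(t)),\mathbf a_{k+1}-\mathbf u\rangle+64Gr.$$

Sum over $j$, $t$ and $k\le n-2$, telescope (8), and bound the last two blocks trivially. The epoch contributes at most

$$N\Big(90H\cdot\frac{4GR^2}r+65GrT+2GR\min\{T,180H\}\Big)=\mathcal O\big(NGR\sqrt{HT}\big).$$

The value of $H$ quadruples between epochs. A failure requires $m<\kappa^2$, so always $H\le L+4\kappa^2J$. Summing the geometric series and using the trivial bound $2NGRT$ proves part (1).

*Large horizons.* If $T\ge(GR/\gamma)^2$, then $\omega=J=1$ and $8Gb=\bar\gamma$. By Lemma 4, all points played in Walk have $g\le0$. The remaining claims follow from part (1) and Lemma 5. □

Algorithm 3 sends up to $N$ vectors per message, whereas the algorithms of [11] send one. One vector is enough here too.

**Corollary 1.** *With messages consisting of one vector and one scalar, Theorem 1 holds deterministically with $NL$ in place of $L$. With randomization it holds with $L$ unchanged, the regret bounds in expectation and the constraint guarantees almost surely.*

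**Proof.** For the first claim, flood $\mathbf w_1,\dots,\mathbf w_N$ one after another.

For the second we use random labels, as in [15]. At the start of a block, each agent attaches an independent uniform label in $[0,1]$ to $\mathbf w_j$. Each agent forwards only the pair with the largest label it has seen. The scout obtains $\hat{\mathbf w}=\mathbf w_j$ for a uniformly random $j$ and uses it in place of $\mathbf w$. Since $\|\hat{\mathbf w}\|\le G$, the constraint analysis is unchanged.

An epoch incurs the additional regret $90NH\sum_{k\le n-2}\langle\boldsymbol\xi_k,\mathbf a_{k+1}-\mathbf u\rangle$, where $\boldsymbol\xi_k=\mathbf w^k-\hat{\mathbf w}^k$. The anchor $\mathbf a_{k+1}$ is fixed before the labels are drawn. Hence $\sum\langle\boldsymbol\xi_k,\mathbf a_{k+1}\rangle$ and $\sum\boldsymbol\xi_k$ are martingales with at most $T/(90H)$ increments, whose conditional second moments are at most $G^2R^2$ and $G^2$. By Doob's $L^2$ inequality, the expected additional regret is at most $4NGR\sqrt{90HT}$. □

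**Remark 1.** *The $\mathcal O(T^{2/3})$ bound of [11] uses Assumption 4 with $\gamma=c_1T^{-1/3}$. With the other parameters fixed, $T\ge(GR/\gamma)^2$ then holds for large $T$, so Theorem 1 improves that bound to $\mathcal O(\sqrt T)$.*

### 3.2. Matching Lower Bound with no Constraint Violation

**Theorem 2.** *Fix $N,B,T,G,R,\sigma,\gamma$ with $\kappa\ge16$ and $\gamma\le\sigma R$, and let $d$ be sufficiently large. Consider any randomized algorithm that knows these parameters and may send arbitrary messages. An instance means graphs, losses and a constraint satisfying Assumptions 1–4.*

(1) *If the algorithm strictly satisfies the LTC almost surely on every instance, then $\max_i\mathbb E\,\mathrm{Reg}(i,T)=\Omega(\mathcal R)$ on some instance. This remains true if the agents are given a point with $g\le-\gamma$.*

(2) *If no such point is given and $T\le\kappa GR/(300\gamma)$, then on some instance the LTC fails with probability at least $1/2$.*

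When $\gamma\le\sigma R$, the horizon required by Theorem 1 is at most $36\kappa GR/\gamma$. Both parts are therefore tight.

We use Nemirovski's chain functions for parallel queries [16] and the random rotation argument (see also [17]). The new element is the family (10) below, which makes the agents pay in constraint violation for learning quickly.

In all instances the oracle returns the subgradient of least norm. Its answer thus depends only on the function near the point played.

An instance is built from $K$ uniformly random orthonormal vectors. For the analysis we *disclose* these vectors gradually, by a rule depending only on the plays so far and the vectors already disclosed. Fix a small $\delta>0$. A play is *blind* if its inner product with every vector undisclosed at the time of the play is at most $\delta/2$ in absolute value. *Near* a blind play means within distance $\delta/2$, where these inner products are at most $\delta$ in absolute value.

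**Lemma 6.** *Suppose that, as long as all plays are blind, the feedback of each round is a fixed function of the plays and the vectors disclosed by the end of that round. If $d\ge K+8(R/\delta)^2\ln(4NTK)$, then all plays are blind with probability at least $1/2$.*

**Proof.** Consider the auxiliary process in which the feedback is always computed by that function, extended arbitrarily where undefined. Its plays are determined by the algorithm's random seed and the disclosed vectors. Conditionally on these, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $d-K$.

By the spherical cap bound, a given inner product exceeds $\delta/2$ in absolute value with probability at most $2\exp(-(d-K)\delta^2/(8R^2))$. A union bound over $NTK$ pairs shows that all auxiliary plays are blind with probability at least $1/2$. On that event the two processes coincide, by induction on $t$. □

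**Proof of Theorem 2.** We repeatedly use two observations.

- **(A)** Let $\chi_n(\mathbf x)=\max_{k\le n}(-\langle\mathbf v_k,\mathbf x\rangle-2k\delta)$, with the vectors disclosed in order. Near a blind play, the term of the first undisclosed vector is at least as large as every later term. So disclosing one more vector determines $\chi_n$ near all blind plays of a round.
- **(B)** If $\mathcal X\subseteq\mathcal B$ and $g\le-3\sigma R$ at some point, then Assumption 4 holds. Indeed, by convexity every subgradient at level $-\gamma$ has norm at least $(3\sigma R-\gamma)/(2R)\ge\sigma$.

Each step constructs a random instance, and averaging then yields a fixed one. From Step 2 on, the graph is complete and all agents have the same loss.

*Step 1: the network term.* Let $g(\mathbf x)=G(\|\mathbf x\|-R)$. Let $\mathcal G_t$ be a directed cycle when $B$ divides $t$, and have no edges otherwise. We use a delay argument, as in [18].

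Split time into intervals of length $\ell=\max\{1,\lfloor N/2\rfloor B\}\ge L/3$, the last possibly shorter. Give interval $k$, of length $\ell_k$, an independent random sign $\varepsilon_k$. At least $N/2$ agents are at distance at least $\lfloor N/2\rfloor$ upstream of agent 1. During interval $k$ they have loss $\varepsilon_kG[\mathbf x]_1$, where $[\mathbf x]_1$ is the first coordinate. The other losses are zero.

The decisions of agent 1 in interval $k$ are independent of $\varepsilon_k$, so their expected loss is zero. Khintchine's inequality gives

$$\mathbb E\,\mathrm{Reg}(1,T)\ge\frac{NGR}2\,\mathbb E\Big|\sum_k\ell_k\varepsilon_k\Big|=\Omega\big(NGR\min\{T,\sqrt{LT}\}\big).$$

*Step 2: the term $\kappa\sqrt T$.* Use the vectors $\mathbf e,\mathbf v_1,\dots,\mathbf v_T$. Disclose $\mathbf e$ at the start, and $\mathbf v_t$ after the plays of round $t$. With $y^\circ=\min\{R/2,\kappa R/(32\sqrt T)\}$, let

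$$g(\mathbf x)=\max\Big\{8\sigma\langle\mathbf e,\mathbf x\rangle+\frac G2\chi_T(\mathbf x),\ G(\|\mathbf x\|-R)\Big\},\qquad f(\mathbf x)=G\big[y^\circ-\langle\mathbf e,\mathbf x\rangle\big]_+.$$

The function $g$ is $G$-Lipschitz because $\kappa\ge16$. Observation (B) applies at $-R\mathbf e/2$, a point that may be given to the agents. The point $y^\circ\mathbf e+\frac R{2\sqrt T}\sum_k\mathbf v_k$ is feasible and has zero loss, so the regret is never negative.

By (A), Lemma 6 applies. Blind plays satisfy $g(\mathbf x)\ge8\sigma\langle\mathbf e,\mathbf x\rangle-2GT\delta$. If all plays are blind, (1) forces the average of $\langle\mathbf e,\mathbf x_i(t)\rangle$ to be at most $\kappa T\delta/4$, which is at most $y^\circ/2$ for small $\delta$. Hence

$$\max_i\mathbb E\,\mathrm{Reg}(i,T)\ge\tfrac14NGTy^\circ=\Omega\big(NGR\min\{T,\kappa\sqrt T\}\big).\tag{9}$$

*Step 3: a family of instances with small margin.* In Steps 3–6 assume $\omega>1$, so that $\gamma=GR/(\omega\sqrt T)$. The letters $m,H,r$ now denote parameters of the instance.

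Take positive integers $m\le\kappa^2/81$, $I$ and $H\le T$. There are $n=\lfloor T/H\rfloor$ *phases* of $H$ rounds, so $nH\ge T/2$. Put

$$r=\frac R{3\sqrt n}\ge\frac R3\sqrt{\frac HT}.$$

Phase $j$ has a vector $\mathbf e_j$ and $I$ *groups* of $m$ vectors $\mathbf v_{j,l,k}$, where $l\le I$ and $k\le m$. Write $y_j=\langle\mathbf e_j,\mathbf x\rangle$. Let $\phi_l(y)=a_l[y-\tau_l]_+$, where $a_l>0$, $m\sum_la_l^2\le1$ and $\tau_l>\delta$. Define

$$\begin{aligned}
M_{j,l}(\mathbf x)&=\max_{k\le m}\big[\phi_l(y_j)-\langle\mathbf v_{j,l,k},\mathbf x\rangle-2((l-1)m+k)\delta\big]_+,\\
\Psi_j&=\max_{l\le I}\Big\{M_{j,l}+\frac14\Big(\sum_{l'<l}M_{j,l'}^2\Big)^{1/2}\Big\},\qquad\Phi=\Big(\sum_{j\le n}\Psi_j^2\Big)^{1/2},\\
g&=G\psi-2\gamma,\qquad\psi(\mathbf x)=\max\{\Phi(\mathbf x)/2,\ \|\mathbf x\|-R/2\}.
\end{aligned}\tag{10}$$

The loss in phase $j$ is $G[r-y_j]_+$. Any remaining rounds have zero loss.

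We first check the assumptions. The vector $\mathbf M=(M_{j,l})$ has nonnegative convex entries. It is a $\sqrt2$-Lipschitz function of $\mathbf x$, by orthonormality and $\sum_la_l^2\le1$. Moreover, $\Phi$ is a monotone norm of $\mathbf M$ with $\frac14\|\mathbf M\|\le\Phi\le\frac54\|\mathbf M\|$. Thus $\Phi$ is convex and 2-Lipschitz, and Assumption 3 holds. Assumption 2 holds because $2\gamma/G\le R/2$. Also $g(\mathbf 0)=-2\gamma$, so the origin may be given to the agents.

For any $\mathbf x$, the point $\mathbf x'=\mathbf x+\sum_{j,l,k}M_{j,l}(\mathbf x)\mathbf v_{j,l,k}$ satisfies

$$\Phi(\mathbf x')=0,\qquad\|\mathbf x'-\mathbf x\|=\sqrt m\,\|\mathbf M(\mathbf x)\|\le8\sqrt m\,\psi(\mathbf x).$$

Since $\Phi(\mathbf 0)=0$, projecting $\mathbf x'$ onto the ball of radius $R/2$ gives a zero of $\psi$. By nonexpansiveness, this zero is within $(1+8\sqrt m)\psi(\mathbf x)\le\kappa\psi(\mathbf x)$ of $\mathbf x$. Hence all subgradients of $g$ have norm at least $\sigma$ wherever $\psi>0$, and Assumption 4 holds.

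The point $\sum_j\big(r\mathbf e_j+\sum_{l,k}\phi_l(r)\mathbf v_{j,l,k}\big)$ has $\Phi=0$ and squared norm at most $2nr^2<R^2/4$. It is feasible and has zero loss, so again the regret is never negative.

Call a play in phase $j$ *good* if $y_j>r/2$, and *bad* otherwise. If at least $NT/8$ plays are bad, then

$$\frac1N\sum_i\mathrm{Reg}(i,T)\ge\frac{NT}8\cdot\frac{Gr}2\ge\frac{NGR\sqrt{HT}}{48}.\tag{11}$$

On the other hand, (1) imposes the budget

$$\sum_{t,i}\Phi(\mathbf x_i(t))\le\frac{4\gamma NT}G=\frac{4NR\sqrt T}\omega.\tag{12}$$

Disclose $\mathbf e_j$ when phase $j$ starts, and all remaining vectors of that phase when it ends. Near a blind play, all entries of $\mathbf M$ belonging to later phases vanish. So only the current phase needs attention. Call a group *incomplete* if one of its vectors is undisclosed. At a blind play in phase $j$,

$$\Phi\ge M_{j,l}\ge\phi_l(y_j)-3mI\delta\qquad\text{for every incomplete group }l.\tag{13}$$

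*Step 4: the term $\omega/N$.* Let $I$ be a multiple of 4 with $I\le\omega/(384N)$, and set

$$H=\frac{mI}4,\qquad a_l=\frac1{\sqrt{mI}},\qquad\tau_l=\frac{lr}{2I},\qquad A=\frac r{2I\sqrt{mI}}.$$

Then $A\ge R/(12I\sqrt T)\ge32NR/(\omega\sqrt T)$. The budget (12) is therefore at most $AT/8\le nHA/4$. Choose $\delta$ with $3mI\delta\le A/2$.

In round $t$ of phase $j$, let $Y_t$ be the largest value of $y_j$ among the $N$ plays. Disclose the next vector of every incomplete group with $\tau_l<Y_t$. By (A), this determines $M_{j,l}$ for those groups near the blind plays. In the other incomplete groups, the undisclosed terms are at most $\delta/2+\delta-2\delta<0$ near these plays. Thus Lemma 6 applies. Suppose all plays are blind.

If $\nu_t\ge2$ vectors are disclosed by this rule in round $t$, the lowest of their groups has $Y_t-\tau_l\ge(\nu_t-1)r/(2I)$. By (13), some play of that round has $\Phi\ge(\nu_t-1)A/2$. Let $V_j$ be the sum of $\Phi$ over the plays of phase $j$. It follows that

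$$\sum_{t\in\text{phase }j}\nu_t\le H+2V_j/A.$$

By the budget, at least $n/2$ phases have $V_j<HA/2$. In such a phase, the rule discloses fewer than $2H=mI/2$ vectors. So some group $l\le I/2$ is incomplete at every play of the phase.

That group has $\tau_l\le r/4$, and (13) gives $\Phi\ge IA/2-A/2\ge A$ at every good play. The phase therefore has fewer than $H/2$ good plays, and hence at least $NH/2$ bad ones. In total at least $nNH/4\ge NT/8$ plays are bad, so (11) holds.

*Step 5: the term $\log\omega$.* Let $I\ge1$ satisfy $4^I\le\omega/384$, and set

$$H=mI,\qquad a_l=4^{-l}/\sqrt m,\qquad\tau_l=r/4.$$

After the plays of each round, disclose one vector of the current phase, in lexicographic order of $(l,k)$. Let $l$ be the first incomplete group at the time of a blind play. Near that play, $M_{j,l}\ge[\phi_l(y_j)-(2lm+1)\delta]_+$. For $l'>l$ we then have

$$M_{j,l'}\le\big[4^{l-l'}\phi_l(y_j)-(2lm+1)\delta\big]_+\le4^{l-l'}M_{j,l}.$$

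The $l'$-th term in the definition of $\Psi_j$ is consequently at most

$$\Big(\frac14+\frac13\Big)M_{j,l}+\frac14\Big(\sum_{l''<l}M_{j,l''}^2\Big)^{1/2},$$

which does not exceed the $l$-th term. So later groups do not affect $\Psi_j$ near the play. Together with (A), this shows that Lemma 6 applies.

Suppose all plays are blind. Group $I$ is incomplete at every play of the phase. For small $\delta$, (13) shows that each good play has

$$\Phi\ge\frac{4^{-I}r}{8\sqrt m}\ge\frac{4^{-I}R}{24\sqrt T}\ge\frac{16R}{\omega\sqrt T}.$$

By (12), at most $NT/4$ plays are good. The phases contain at least $NT/2$ plays, so (11) holds again.

*Step 6: combining the bounds.* Let

$$I_0=\max\big\{\lfloor\omega/(1536N)\rfloor,\ \lfloor\log_4(\omega/384)\rfloor\big\}.$$

Then $J=\mathcal O(\max\{1,I_0\})$. If $I_0<1$, and also when $\omega=1$, the bound (9) already gives $\Omega(NGR\min\{T,\kappa\sqrt{JT}\})$.

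Otherwise choose $m=\min\{\lfloor\kappa^2/81\rfloor,T\}$ and $I'=\min\{I_0,\lfloor T/m\rfloor\}$. Use Step 4 with $I=4I'$ or Step 5 with $I=I'$, according to which term attains $I_0$. In both cases

$$T\ge H=mI'\ge\min\{T/2,\ \kappa^2I_0/162\}.$$

Inequality (11) holds with probability at least $1/2$, and the regret is nonnegative. So we again obtain $\Omega(NGR\min\{T,\kappa\sqrt{JT}\})$. Together with Step 1, this proves part (1).

*Step 7: short horizons.* Let $m=\lfloor\kappa^2/144\rfloor$ and $A=R/(4\sqrt m)$. Then $\sqrt m\ge\kappa/17$ and $GA\ge3\sigma R$. Define

$$g_0(\mathbf x)=G\max\{A+\chi_m(\mathbf x),\ \|\mathbf x\|-R\},\qquad g=\max\{g_0,-2\gamma\}.$$

Observation (B) applies to $g_0$ at $2A\sum_k\mathbf v_k$. The truncation changes nothing near level $-\gamma$, so $g$ satisfies Assumption 4.

Disclose one vector after the plays of each round. By (A), Lemma 6 applies. For small $\delta$, blind plays in the first $m$ rounds have $g\ge GA/2$. Suppose all plays are blind. If $T\le m$, then (1) fails. If $T>m$, its left side is at least

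$$N\Big(\frac{mGA}2-2\gamma T\Big)\ge N\kappa GR\Big(\frac1{136}-\frac1{150}\Big)>0.$$

This proves part (2). □

**Remark 2.** *The network in Step 1 admits doubly stochastic weights with nonzero entries at least $1/2$, so the stronger graph assumption of [11] does not reduce the minimax regret. Theorem 2 concerns high dimension and first-order access to $g$. It does not exclude better bounds in a fixed dimension, or for agents that can project onto $\mathcal X$.*

## 4. Comparison of the Rates

For small margins, the bound (2) depends on the freedom to violate the constraint temporarily.

**Proposition 1.** *Let $\gamma\le GR/3$. Suppose an algorithm almost surely keeps every decision feasible on all instances with $g(\mathbf 0)\le-\gamma$. Then on one such instance every agent has regret at least $\frac12NGR\min\{T,\lfloor GR/(6\gamma)\rfloor\}$.*

**Proof.** For $3\gamma/G\le\rho\le R$, the function $g_\rho(\mathbf x)=\max\{G(\|\mathbf x\|-\rho),-2\gamma\}$ satisfies Assumptions 2–4. Run the algorithm on $g_R$, with all losses equal to $-G[\mathbf x]_1$.

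We claim that the plays of round $t$ have norm at most $\rho=3\gamma t/G$, as long as $\rho\le R$. By induction, all earlier plays lie where both $g_\rho$ and $g_R$ are locally equal to $-2\gamma$. The two instances are thus indistinguishable before round $t$, and the plays of that round must be feasible for $g_\rho$.

Hence each round $t\le GR/(6\gamma)$ contributes regret at least $NGR/2$. No round contributes negative regret. □

Fix $N,B,G,R$ and $\kappa\ge16$, and let $\gamma=T^{-a}$ with $T\to\infty$. Theorems 1 and 2 and Proposition 1 give the following rates.

| Margin exponent | Zero CCV, no feasible point given | Every decision feasible, a point with $g\le-\gamma$ given |
|---|---|---|
| $0<a\le1/2$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $1/2<a<1$ | $\Theta(T^{1/4+a/2})$ | $\Omega(T^a)$ |
| $a>1$ | not attainable | $\Theta(T)$ |

The setting of [11] corresponds to $a=1/3$. In the second row, the long-term formulation is polynomially better than per-round feasibility.

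## 5. Conclusions

We determined the dimension-free minimax regret of DOO with a strictly satisfied LTC under first-order feedback. The upper bound improves the $\mathcal O(T^{2/3})$ regret of [11] to $\mathcal O(\sqrt T)$ and dispenses with doubly stochastic weights. For $\kappa\ge16$ and $\gamma\le\sigma R$, the lower bound matches it in every parameter, and the shortest admissible horizon is of order $\kappa GR/\gamma$. The corresponding rates in a fixed dimension, and for agents that know neither $N$ nor $B$, are not addressed here.
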